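# Sharp Rates of Leverage-Score Nyström Algorithms for Least-Squares Regression over Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nyström regularized algorithms whose centers are drawn according to ridge leverage scores. For every mixture of uniform sampling and scores at given ridge levels, we determine the worst-case error under source and capacity conditions, up to a logarithmic factor in the number of centers. The lower bounds hold for every estimator in the span of the centers. The usual choice computes the scores at the level of the regularization parameter. Once the regularity exceeds one, this choice needs polynomially more centers than previously stated, and it can need polynomially more than uniform sampling. We also identify the best rule based on approximate scores at that level or coarser ones. It beats both schemes, but falls short of sampling at the right finer level.

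## 1. Introduction

Consider a probability measure $\rho$ on $H\times\mathbb R$, with $H$ a separable Hilbert space. From an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, we wish to approximate a solution of
$$\min_{\omega\in H}\int(\langle\omega,x\rangle-y)^2\,d\rho(x,y).\tag{1}$$
Kernel regression is a special case. If the solution has regularity $\zeta\ge1/2$ and the effective dimension at level $\mu$ is $O(\mu^{-\gamma})$, spectral algorithms with parameter $\lambda=n^{-1/(2\zeta+\gamma)}$ attain the minimax $L^2$ error $\lambda^\zeta$ (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018).

Nyström algorithms save computation by working in the span of $m$ inputs, called centers. These may be drawn uniformly (Bach, 2013) or according to approximate leverage scores (ALS) (Alaoui & Mahoney, 2015). For $\zeta\le1$, Rudi et al. (2015) showed that about $\lambda^{-\gamma}$ centers, drawn with the scores at level $\lambda$, preserve the minimax rate. Lin & Cevher (2018, Corollary 6) extended the statement to $\zeta>1$, with about $\lambda^{-\gamma\zeta}$ centers. Later work (Lin & Cevher, 2020; Wang & Wang, 2026) covers more algorithms and weaker assumptions, without reducing the number of ALS centers.

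In the statement of Lin & Cevher (2018), one parameter $\lambda$ serves as both the regularization parameter and the level of the scores. The argument they indicate, however, works at the finer level $\lambda^\zeta$. This raises the question of how the error depends on the level. The lower bounds we know of concern the rank of the approximation (Cesa-Bianchi et al., 2015), the number of kernel evaluations (Fernandez et al., 2019), or the failure of uniform sampling (Yang et al., 2017). They do not answer this question.

We answer it with matching upper and lower bounds for arbitrary mixtures of levels. For $\zeta>1$ and $0<\gamma<1$, the consequences in $L^2$ include the following.

- Scores at level $\lambda$ need $\lambda^{-s}$ centers, where $s=\gamma+\min\{\zeta-1,\frac{2\zeta-2+\gamma}{3-\gamma}\}>\gamma\zeta$. So the cited corollary is false when read with scores at level $\lambda$. It holds at level $\lambda^\zeta$, and at no other admissible power of $\lambda$.
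- If $\gamma>2-\sqrt2$ and $\zeta>3-\gamma$, the worst case for these scores is polynomially worse than the worst case for uniform sampling.
- No rule based on approximate scores at levels $\ge\lambda$ reaches the exponent $\gamma\zeta$. A mixture over dyadic levels is the best such rule.

Our upper bound follows Lin & Cevher (2018) in comparing the estimator with a projected target. It also uses an idea from Nyström mean embeddings (Chatalic et al., 2022; 2023): an unbiased estimate lying in the span of the centers can be subtracted before projecting. Mixing leverage scores with uniform weights was proposed by Ma et al. (2015) for subsampled least squares. Our contributions are the exact dependence on the levels and the constructions showing that it cannot be improved.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 proves them.

## 2. Learning with Nyström Regularized Algorithms

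### 2.1 Notations and Auxiliary Operators

Let $\rho_X$ be the law of $x$, and assume $\|x\|\le\kappa$ almost surely, with $\kappa\ge1$. Put
$$T=\mathbb E[x\otimes x],\qquad T_{\mathbf x}=\frac1n\sum_i x_i\otimes x_i,\qquad \mathbf b=\frac1n\sum_i y_ix_i .$$
We write $T_\mu=T+\mu I$, $T_{\mathbf x\mu}=T_{\mathbf x}+\mu I$ and $\mathcal N(\mu)=\operatorname{tr}(TT_\mu^{-1})$. Errors are measured by
$$\|\omega\|_a=\|T^{1/2-a}\omega\|,\qquad a\in[0,1/2].$$
These are the norms of Lin & Cevher (2018). The case $a=0$ is the $L^2(\rho_X)$ norm of $\langle\omega,\cdot\rangle$, and $a=1/2$ is the norm of $H$.

### 2.2 Nyström Regularized Algorithms

Let $S$ be the span of the centers and $P$ the orthogonal projection onto $S$. The estimator is
$$\omega^{\mathbf z}_\lambda=\mathcal G_\lambda(PT_{\mathbf x}P)P\mathbf b .$$
We assume that the filter satisfies, for an integer $\tau\ge1$ and all $u\in[0,\kappa^2]$,
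$$|\mathcal G_\lambda(u)|(u+\lambda)\le E,\qquad |1-u\mathcal G_\lambda(u)|\le F\Big(\frac{\lambda}{u+\lambda}\Big)^\tau .\tag{2}$$
Iterated ridge regression of order $\tau$ satisfies (2) with $E=\tau$ and $F=1$.

The leverage scores at level $\mu$ are $l_i(\mu)=n^{-1}\langle x_i,T_{\mathbf x\mu}^{-1}x_i\rangle$. Numbers $\hat l_i(\mu)\in[L^{-1}l_i(\mu),Ll_i(\mu)]$ are called $L$-approximate scores.

A *scheme* consists of finitely many levels $\mu_k\in(0,1]$, $k\ge1$, and nonnegative weights $w_0,w_1,\dots$ with sum one. It draws $m$ indices independently, with probabilities
$$q_i=\frac{w_0}n+\sum_{k\ge1}w_k\frac{\hat l_i(\mu_k)}{\sum_j\hat l_j(\mu_k)} .$$
If all inputs vanish, we set $q_i=1/n$. ALS Nyström subsampling is the case of one level and $w_0=0$.

## 3. Convergence Results

### 3.1 Assumptions

**Assumption 1.** $\mathbb E[|y|^l\mid x]\le\frac12l!M^{l-2}Q^2$ almost surely, for all integers $l\ge2$.

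**Assumption 2.** Problem (1) has a solution $\omega_H=T^{\zeta-1/2}u_0$, with $\zeta\ge1/2$ and $\|u_0\|\le R$.

**Assumption 3.** For some $\gamma\in(0,1)$, $\mathcal N(\mu)\le c_\gamma\mu^{-\gamma}$ for all $\mu>0$.

These are the assumptions of Lin & Cevher (2018) in the attainable case, with the endpoints $\gamma=0,1$ excluded.

For the lower bounds, $H$ is infinite-dimensional. We use the class $\mathcal P$ of compactly supported distributions that satisfy the assumptions with $\kappa^2=M=Q=2$, $R=1$, $c_\gamma=3/(1-\gamma)$, and have noiseless labels $y=\langle\omega_H,x\rangle$. In all our examples, $\|T\|$ is also bounded below by a constant.

Constants $c,C,C_0,C_1$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa,M,Q,R,\zeta,\gamma,c_\gamma,\tau,E,F,L$. We take $n\ge2$ and $\delta\in(0,1/2)$, and set
$$\underline\mu=C_0\,n^{-1}\log(n/\delta),$$
with $C_0$ large enough. All levels are assumed to lie in $[\underline\mu,1]$.

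### 3.2 Results for General Subsampling Schemes

The *profile* of a scheme is
$$g(\sigma)=w_0\sigma+\sum_{k\ge1}w_k\mu_k^\gamma\frac{\sigma}{\sigma+\mu_k}.$$
It is increasing, and $W(\sigma)=g(\sigma)/\sigma$ is nonincreasing. For a function $g$ with these two properties and $\eta\in(0,1]$, define
$$\Psi_g(\eta)^2=\eta^{2-2a}\max_{\eta\le\sigma\le1}\ \sigma^{2\zeta-2}\min\Big\{1,\frac{g(\eta)}{\eta^{\gamma}g(\sigma)}\Big\}.\tag{3}$$
Write $\lambda_n=n^{-1/(2\zeta+\gamma)}$.

**Theorem 1.** *Under Assumptions 1–3, consider a scheme with profile $g$. Let $\eta\in[\underline\mu,1]$, $\lambda=\lambda_n\vee\eta$ and $\tau\ge\zeta$. If $m\,g(\eta)\ge C_1\log(n/\delta)$, then with probability at least $1-\delta$,*
$$\|\omega^{\mathbf z}_\lambda-\omega_H\|_a\lesssim\big(\lambda_n^{\zeta-a}+\Psi_g(\eta)\big)\log\frac2\delta .$$

**Theorem 2.** *Consider a scheme with profile $g$, using exact or approximate scores. Let $\eta\in(0,1]$ and $m\,g(\eta)\le c\delta$. There is $\rho\in\mathcal P$ such that, with probability at least $1-2\delta$,*
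$$\inf_{\omega\in S}\|\omega-\omega_H\|_a\gtrsim\Psi_g(\eta).$$

The term $\lambda_n^{\zeta-a}$ is the minimax rate without subsampling. The two theorems therefore identify the cost of subsampling, up to a factor $\log n$ in $m$.

Informally, $g(\sigma)$ is the chance that one draw hits an isolated input carrying an eigenvalue $\sigma$. Thus $m$ centers resolve the spectrum down to the level $\eta$ at which $m\,g(\eta)\approx1$. For $\zeta\ge1$, an analysis through the projection error $\|(I-P)T^{1/2}\|$ alone gives the factor $\eta^{2-2a}$ in (3). The other factor measures how much of a smooth target can lie in the unresolved directions.

### 3.3 Results for Arbitrary Score-based Rules

A *rule of resolution $\mu$* selects at most $m$ indices as an arbitrary function of $\{\hat l_i(s):i\le n,\ \mu\le s\le1\}$ and of independent randomness. It may, for example, take powers of the scores, threshold them, or sample without replacement. Let
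$$g_\mu(\sigma)=\sigma(\sigma\vee\mu)^{\gamma-1}.$$

**Theorem 3.** *Let $\mu\in[\underline\mu,1]$.*

*1) Let $L>1$, $\eta\in(0,1]$ and $m\,g_\mu(\eta)\le\delta$. There are $\rho\in\mathcal P$ and a choice of $L$-approximate scores such that, for every rule of resolution $\mu$, with probability at least $1-2\delta$,*
$$\inf_{\omega\in S}\|\omega-\omega_H\|_a\gtrsim\Psi_{g_\mu}(\eta).$$

*2) For the scheme with equal weights on the levels $\mu,2\mu,4\mu,\dots\le1$, Theorem 1 holds with $\Psi_{g_\mu}$ in place of $\Psi_g$, under the condition $m\,g_\mu(\eta)\ge C\log^2(n/\delta)$.*

The condition $L>1$ cannot be dropped. Exact scores are rational functions of the level, so their values on an interval determine them at every level.

### 3.4 Results on the Number of Centers

Let $\lambda=\lambda_n$. A method has *critical exponent* $s$ if the following hold for fixed $\delta$ and large $n$.

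(a) Under Assumptions 1–3 with $\tau\ge\zeta$, any $m\ge C\lambda^{-s}\log^2(n/\delta)$ gives $\|\omega^{\mathbf z}_\lambda-\omega_H\|_a\lesssim\lambda^{\zeta-a}\log(2/\delta)$ with probability at least $1-\delta$.

(b) For each $s'<s$ there is $\epsilon>0$ with this property. If $m\le\lambda^{-s'}$, some $\rho\in\mathcal P$ has $\inf_{\omega\in S}\|\omega-\omega_H\|_a\ge n^\epsilon\lambda^{\zeta-a}$ with probability at least $1-2\delta$.

**Corollary 4.** *Let $\zeta>1$, $u_*=\frac{\zeta-a}{1-a}$ and $r=\min\{1,\frac{2\zeta-2}\gamma\}$. The critical exponents are as follows.*

| Method | Critical exponent |
|---|---|
| ALS at level $\lambda$ | $s_{\rm ALS}=\gamma+\min\Big\{\dfrac{\zeta-1}{1-a},\dfrac{2\zeta-2+\gamma}{3-2a-\gamma}\Big\}$ |
| Best rule of resolution $\lambda$, for $L>1$ | $s_{\rm best}=\gamma+\dfrac{2\zeta-2}{2-2a+(1-\gamma)r}$ |
| ALS at level $\lambda^{u_*}$ | $s_0=\gamma u_*$ |
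| Uniform sampling, for comparison | $s_{\rm unif}=\dfrac{2\zeta-2a}{2-2a+(1-\gamma)\min\{1,2\zeta-2\}}$ |

*They satisfy $s_0<s_{\rm best}<\min\{s_{\rm ALS},s_{\rm unif}\}$. For ALS at level $\lambda^u$, with $0\le u<2\zeta+\gamma$ and $u\ne u_*$, property (b) holds for some $s>s_0$.*

**Remark 1.** 1) The exponent in Lin & Cevher (2018, Corollary 6) is $s_0$. For $a=0$ and $\zeta\to\infty$, it corresponds to $n^{\gamma/2}$ centers, whereas scores at level $\lambda$ need $n^{1/(3-\gamma)}$. The latter exceeds $n^{1/3}$ however small $\gamma$ is.

2) For $a=0$, comparing the formulas shows that $s_{\rm ALS}>s_{\rm unif}$ exactly when $\gamma>2-\sqrt2$ and $\zeta>3-\gamma$. For instance, $\gamma=3/4$ and $\zeta=4$ give
$$(s_0,s_{\rm best},s_{\rm unif},s_{\rm ALS})=\big(3,\tfrac{41}{12},\tfrac{32}9,\tfrac{15}4\big).$$
Scores at level $\lambda$ share the centers equally among the $\lambda^{-\gamma}$ leading directions, while a smooth target may be carried by the first one alone.

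The next two results show that the failure at level $\lambda$ occurs for a distribution independent of $n$, and also for a standard kernel.

**Proposition 5.** *Let $\zeta>1$ and $s<s_{\rm ALS}$. There are $\epsilon>0$ and a single $\rho\in\mathcal P$, with $\omega_H$ a leading eigenvector of $T$, such that ALS at level $\lambda_n$ with $m\le\lambda_n^{-s}$ satisfies*
$$\mathbb P\Big(\inf_{\omega\in S}\|\omega-\omega_H\|_a\ge n^\epsilon\lambda_n^{\zeta-a}\Big)\to1 .$$

**Proposition 6.** *Let $K(z,z')=z\wedge z'-zz'$ be the first-order Sobolev kernel on $[0,1]$. Take $\gamma=1/2$, $\delta=1/4$, and ALS at level $\mu$ with $m\ge\mu^{-1/2}$. Some noiseless distribution of $(K(z,\cdot),y)$ satisfies Assumptions 1–3 with absolute constants and has, with probability at least $1/2$,*
$$\inf_{\omega\in S}\|\omega-\omega_H\|_0^2\gtrsim\mu^{1/2}m^{-3}.$$

For this kernel and $\mu=\lambda$, the minimax rate thus requires $m\gtrsim\lambda^{-(4\zeta-1)/6}$. This is polynomially larger than $\lambda^{-s_0}=\lambda^{-\zeta/2}$ for every $\zeta>1$.

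## 4. Proof

We begin with deterministic and probabilistic estimates. The three theorems follow, and the statements of Section 3.4 come last.

### 4.1 Deterministic Estimates

For $0\le k\le\tau$, let $v_k=(\lambda T_\lambda^{-1})^k\omega_H$. Each $v_k$ has the form $T^{\zeta-1/2}u$ with $\|u\|\le R$. Put $\xi_0=\mathbf b-T_{\mathbf x}\omega_H$, and $\xi_k=(T-T_{\mathbf x})v_k$ for $k\ge1$.

**Proposition 7.** *Under Assumption 2, let $\tau\ge\zeta$ and $0<\eta\le\lambda$. Suppose that $\frac12T_\eta\preceq T_{\mathbf x\eta}\preceq2T_\eta$ and $\|(I-P)T_\eta^{1/2}\|^2\le2\eta$. Then*
$$\|\omega^{\mathbf z}_\lambda-\omega_H\|_a\lesssim\lambda^{\zeta-a}+\sum_{k=0}^\tau\Big(\lambda^{-a}\|T_\lambda^{-1/2}\xi_k\|+\eta^{1/2-a}\|(I-P)v_k\|\Big).$$

*Proof.* Let $U=PT_{\mathbf x}P$ and $U_\lambda=U+\lambda I$. Define
$$p_k=P\big(\xi_k+T_{\mathbf x}(I-P)v_k\big),\qquad \epsilon_k=\|T_\lambda^{-1/2}\xi_k\|+\sqrt\eta\,\|(I-P)v_k\| .$$
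The hypotheses give $\frac12T_\lambda\preceq T_{\mathbf x\lambda}\preceq2T_\lambda$ and $\|T_{\mathbf x}^{1/2}(I-P)\|^2\le4\eta$. Since $PT_{\mathbf x\lambda}P\preceq U_\lambda$,
$$\|U_\lambda^{-1/2}p_k\|\le\|T_{\mathbf x\lambda}^{-1/2}\xi_k\|+\|T_{\mathbf x}^{1/2}(I-P)v_k\|\lesssim\epsilon_k .$$

Let $r_k=(\lambda U_\lambda^{-1})^kP\omega_H$. We have
$$\omega^{\mathbf z}_\lambda-P\omega_H=\mathcal G_\lambda(U)p_0-(I-U\mathcal G_\lambda(U))P\omega_H ,$$
so (2) gives $\|U_\lambda^{1/2}(\omega^{\mathbf z}_\lambda-P\omega_H)\|\lesssim\epsilon_0+\|U_\lambda^{1/2}r_\tau\|$.

From $\lambda v_{k-1}=Tv_k+\lambda v_k$ we obtain
$$U_\lambda(r_k-Pv_k)=\lambda(r_{k-1}-Pv_{k-1})+p_k .$$
As $r_0=Pv_0$ and $\|\lambda U_\lambda^{-1}\|\le1$, induction yields $\|U_\lambda^{1/2}(r_\tau-Pv_\tau)\|\lesssim\sum_{k\ge1}\epsilon_k$. Moreover, since $\tau\ge\zeta$,
$$\|U_\lambda^{1/2}Pv_\tau\|\le\|T_{\mathbf x}^{1/2}Pv_\tau\|+\sqrt\lambda\|v_\tau\|\lesssim\|T_\lambda^{1/2}v_\tau\|+\epsilon_\tau\le R\lambda^\zeta+\epsilon_\tau .$$

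For $v\in S$ we have $\|v\|_a\le\lambda^{-a}\|T_\lambda^{1/2}v\|\le\sqrt2\lambda^{-a}\|U_\lambda^{1/2}v\|$. Hence
$$\|\omega^{\mathbf z}_\lambda-P\omega_H\|_a\lesssim\lambda^{-a}\Big(\lambda^\zeta+\sum_k\epsilon_k\Big).$$
For a unit vector $v\perp S$, Jensen's inequality gives $\|v\|_a^2\le\langle v,Tv\rangle^{1-2a}\le(2\eta)^{1-2a}$. So $\|(I-P)\omega_H\|_a\lesssim\eta^{1/2-a}\|(I-P)v_0\|$. Add the two bounds and use $\lambda^{-a}\le\eta^{-a}$. ∎

The lower bounds rest on the following family of operators. Let $e_0,e_1,\dots$ be a finite or infinite orthonormal basis of a subspace $H_1$. Take $\pi_j>0$ for $j\ge0$ and $t_j\in(0,1]$ for $j\ge1$, with
$$\bar\pi:=\sum_{j\ge0}\pi_j\le\tfrac12,\qquad\pi_0\ge\bar\pi/2 .$$
We say that $T$ *contains this star* if $H_1$ is invariant under $T$ and
$$T|_{H_1}=\pi_0\,e_0\otimes e_0+\sum_{j\ge1}\pi_j(e_0+t_je_j)\otimes(e_0+t_je_j).$$
The vectors $e_0+t_je_j$ are its *leaves*. Put $\eta_j=\pi_jt_j^2$ and $\Lambda=\operatorname{diag}(\bar\pi,\eta_1,\eta_2,\dots)$.

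**Lemma 8.** *Let $\psi$ be a leading unit eigenvector of $T|_{H_1}$, and let $\omega_H=T^{\zeta-1/2}\psi$. Then $\|\omega_H\|\le1$ and*
$$\tfrac14\Lambda\preceq T|_{H_1}\preceq2\Lambda .\tag{4}$$
*If $J$ is a set of positive indices and $\omega\perp e_j$ for all $j\in J$, then*
$$\|\omega-\omega_H\|_a^2\ge\tfrac1{32}\,\bar\pi^{2\zeta-3}\sum_{j\in J}\pi_j\eta_j^{2-2a}.\tag{5}$$

*Proof.* For $v\in H_1$, we have $\langle v,Tv\rangle=\pi_0v_0^2+\sum_{j\ge1}\pi_j(v_0+t_jv_j)^2$. So (4) follows from
$$\tfrac13u^2-\tfrac12v_0^2\le(v_0+u)^2\le2v_0^2+2u^2 .$$

The leading eigenvalue $\varsigma$ is at least $\langle e_0,Te_0\rangle=\bar\pi$ and at most $\operatorname{tr}(T|_{H_1})\le2\bar\pi\le1$. In particular $\|\omega_H\|\le1$. For $j\ge1$, the eigenvalue equation reads
$$\psi_j=\frac{\pi_jt_j\psi_0}{\varsigma-\eta_j},\qquad\text{where}\quad\frac{\bar\pi}2\le\varsigma-\eta_j\le2\bar\pi .$$
Thus $\sum_{j\ge1}\psi_j^2\le\psi_0^2\big(\sum_{j\ge1}2\pi_j/\bar\pi\big)^2\le\psi_0^2$. It follows that $\psi_0^2\ge1/2$ and $\psi_j^2\ge\pi_j\eta_j/(8\bar\pi^2)$.

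By (4) and the operator monotonicity of $u\mapsto u^{1-2a}$,
$$\|\omega-\omega_H\|_a^2\ge\tfrac14\sum_{j\in J}\eta_j^{1-2a}\varsigma^{2\zeta-1}\psi_j^2 ,$$
which gives (5). ∎

### 4.2 Probabilistic Estimates

We use two forms of Bernstein's inequality. Each holds with probability at least $1-\delta$ and with an absolute constant $C$.

**(B1)** (Pinelis & Sakhanenko, 1986). Let $X_j$ be i.i.d. vectors in a separable Hilbert space, with $\sum_j\mathbb E\|X_j\|^l\le\frac12l!B^{l-2}v$ for all $l\ge2$. Then
$$\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|\le C(B+\sqrt v)\log(2/\delta).$$

**(B2)** (Tropp, 2015; Minsker, 2017). Let $X_j$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|X_j\|\le B$. Suppose that $\sum_j\mathbb EX_j^2\preceq\mathcal V$, $\|\mathcal V\|\le v$ and $\operatorname{tr}\mathcal V\le vD$, where $D\ge1$. Then
$$\Big\|\sum_jX_j\Big\|\le C(B\ell+\sqrt{v\ell}),\qquad\ell=\log(2D/\delta).$$
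The usual statement has $\|\mathcal V\|=v$, which can be arranged by adding a rank-one operator to $\mathcal V$.

**Lemma 9.** *Let $u_j$ be finitely many i.i.d. vectors, $\hat A=\sum_ju_j\otimes u_j$ and $A=\mathbb E\hat A$. Suppose that $\eta I\preceq V\preceq T_\eta$, $D\ge1$, and*
$$A\preceq2T_\eta,\qquad\operatorname{tr}(T_\eta^{-1}A)\le D,\qquad\langle u_j,V^{-1}u_j\rangle\le\beta\le1 .$$
*For fixed $z\in H$, each of the following holds with probability at least $1-\delta$:*
$$\|T_\eta^{-1/2}(\hat A-A)T_\eta^{-1/2}\|\lesssim\beta\ell+\sqrt{\beta\ell},\qquad\ell=\log(2D/\delta),\tag{6}$$
$$\|T_\eta^{-1/2}(\hat A-A)z\|^2\lesssim\min\{\langle z,T_\eta z\rangle,\ D\langle z,Vz\rangle\}\log^2(2/\delta).\tag{7}$$

*Proof.* Let $\bar u_j=T_\eta^{-1/2}u_j$, so that $\|\bar u_j\|^2\le\beta$. For (6), apply (B2) to the centered versions of $\bar u_j\otimes\bar u_j$, with $\mathcal V=\beta T_\eta^{-1/2}AT_\eta^{-1/2}$.

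For (7), let $X_j=\langle u_j,z\rangle\bar u_j$. By Cauchy–Schwarz, $\langle u_j,z\rangle^2\le\langle z,Vz\rangle$. Hence $\|X_j\|^2\le\langle z,Vz\rangle$, which is at most the minimum in (7). Also $\sum_j\mathbb E\|X_j\|^2\le\min\{\langle z,Az\rangle,D\langle z,Vz\rangle\}$. Now apply (B1). ∎

The next lemma compares the sampling probabilities with the deterministic function
$$h(x)=w_0+\sum_{k\ge1}w_k\mu_k^\gamma\langle x,T_{\mu_k}^{-1}x\rangle .$$

**Lemma 10.** *Under Assumption 3, fix $\varepsilon\in(0,1/4]$ and take $C_0$ large enough in terms of $\varepsilon$ and $\kappa$. On an event $\Omega$ of probability at least $1-\delta$, for all $\mu\in[\underline\mu,1]$,*
$$(1-\varepsilon)T_\mu\preceq T_{\mathbf x\mu}\preceq(1+\varepsilon)T_\mu,\qquad\tfrac14\mathcal N(\mu)-\varepsilon\le\operatorname{tr}(T_\mu^{-1}T_{\mathbf x})\le3\mathcal N(\mu)+\varepsilon .\tag{8}$$
*On $\Omega$ we have $nq_i\gtrsim h(x_i)$. If $\mathcal N(\mu_k)\ge8\varepsilon\mu_k^{-\gamma}$ for all $k$, then also $nq_i\lesssim h(x_i)/\varepsilon$.*

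*Proof.* Apply (6) with $u_j=x_j/\sqrt n$, $\eta=\underline\mu$, $V=\underline\mu I$, $D=\kappa^2n$ and $\beta=\kappa^2/(n\underline\mu)$. This gives the operator bounds at $\underline\mu$, and hence at all larger levels.

The trace in (8) is a sum of i.i.d. terms in $[0,\beta]$, and its mean is $\mathcal N(\mu)$. By the scalar Bernstein inequality and a union bound, it is within $\mathcal N(\mu)/2+\varepsilon$ of its mean at every level $2^k\underline\mu\le1$. The trace and its mean both decrease by at most a factor two when the level doubles. This proves (8).

By (8), $n\hat l_i(\mu)/\sum_j\hat l_j(\mu)$ is within a factor $2L^2$ of $\langle x_i,T_\mu^{-1}x_i\rangle/\operatorname{tr}(T_\mu^{-1}T_{\mathbf x})$. The denominator is at most $(3c_\gamma+1)\mu^{-\gamma}$. Under the additional hypothesis, it is at least $\varepsilon\mu^{-\gamma}$ at the levels of the scheme. ∎

Below, $\varepsilon$ is always a sufficiently small constant. When the last bound of Lemma 10 applies, every atom $x$ of $\rho_X$ satisfies
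$$\mathbb P(\Omega\text{ holds and }x\text{ is a center})\le m\,\mathbb E\Big[1_\Omega\sum_iq_i1_{\{x_i=x\}}\Big]\lesssim m\,\rho_X(\{x\})\,h(x).\tag{9}$$
Suppose this probability is at most $p$ for each atom in a finite set. By Markov's inequality, at least half of these atoms are missed with probability at least $1-\delta-2p$.

### 4.3 Proof for the Upper Bound

*Proof of Theorem 1.* We intersect $O(\tau)$ events, each of probability at least $1-\delta$, and rescale $\delta$ at the end. Let $i_1,\dots,i_m$ be the sampled indices, and define
$$\tilde T=\sum_{j=1}^m\frac{x_{i_j}\otimes x_{i_j}}{mnq_{i_j}},\qquad V=g(\eta)\,W(T_\eta)^{-1}.$$
The monotonicity of $g$ and $W$ gives $\eta I\preceq V\preceq T_\eta$.

Lemma 9 applies to both stages of sampling, with $D=(3c_\gamma+1)\eta^{-\gamma}\lesssim n$.

- For $(\hat A,A)=(T_{\mathbf x},T)$, take $\beta=\kappa^2/(n\eta)$.
- For $(\hat A,A)=(\tilde T,T_{\mathbf x})$, condition on a sample in $\Omega$ and on the $q_i$. Since $\langle x_i,W(T_\eta)x_i\rangle\le\kappa^2h(x_i)\lesssim nq_i$, we may take $\beta=C/(m\,g(\eta))$.

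For $C_1$ large, (6) and (8) give $\tilde T+\eta I\succeq\frac12T_\eta$. As $(I-P)\tilde T=0$, it follows that
$$\|(I-P)T_\eta^{1/2}\|^2\le2\eta .$$

Fix $k$ and let $z=T_\eta^{-1}v_k$. Using $(I-P)\tilde T=0$ again,
$$\|(I-P)v_k\|=\big\|(I-P)\big((T-\tilde T)z+\eta z\big)\big\|\le\sqrt{2\eta}\,\|T_\eta^{-1/2}(T-\tilde T)z\|+\eta\|z\| .$$
For $s\ge\eta$, put $\varphi(s)=s\min\{1,\eta^{-\gamma}g(\eta)/g(s)\}$, and note that $\varphi(s)\ge\eta$. Split $z$ into two spectral components of $T_\eta$, according to which term attains this minimum. Both components are deterministic. Applying (7) to each component at each stage, we obtain
$$\|(I-P)v_k\|^2\lesssim\eta\,\langle z,\varphi(T_\eta)z\rangle\log^2(2/\delta).$$
The source condition on $v_k$ gives
$$\langle z,\varphi(T_\eta)z\rangle\le R^2\max_{\eta\le s\le\kappa^2+1}s^{2\zeta-3}\varphi(s)\lesssim\eta^{2a-2}\Psi_g(\eta)^2 .$$
Here the values at $s>1$ are at most a constant times the value at $s=1$. Therefore
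$$\eta^{1/2-a}\|(I-P)v_k\|\lesssim\Psi_g(\eta)\log(2/\delta).$$

It remains to bound the $\xi_k$. Each $T_\lambda^{-1/2}\xi_k$ is a centered average of $n$ independent copies of $Y\,T_\lambda^{-1/2}x$. For $k\ge1$ we have $Y=-\langle v_k,x\rangle$. For $k=0$ we have $Y=y-\langle\omega_H,x\rangle$, and the mean vanishes because $\omega_H$ solves (1). In both cases $Y$ satisfies Assumption 1 with other constants. So (B1) and $\lambda_n\le\lambda\le1$ give
$$\|T_\lambda^{-1/2}\xi_k\|\lesssim\Big(\frac1{n\sqrt\lambda}+\frac1{\sqrt{n\lambda^\gamma}}\Big)\log\frac2\delta\lesssim\lambda^\zeta\log\frac2\delta .$$
Insert these bounds into Proposition 7. Finally, $\lambda^{\zeta-a}\le\lambda_n^{\zeta-a}+\Psi_g(\eta)$, as the choice $\sigma=\eta$ in (3) shows. ∎

### 4.4 Proof for the Lower Bounds

Theorems 2 and 3 use covariance operators of the same form, realized by different designs.

**The star.** Given $g$ and $\eta$, let $\sigma$ attain the maximum in (3), and put
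$$\pi=\frac{\sigma g(\eta)}{g(\sigma)}\in[\eta,\sigma],\qquad t^2=\frac\eta\pi,\qquad d=\big\lfloor\min\{\eta^{-\gamma},\sigma/\pi\}\big\rfloor\ge1 .$$
For a constant $\alpha\in(0,1/4]$, take $d$ leaves with $\pi_j=\alpha\pi$ and $t_j=t$, and set $\pi_0=\alpha(2\sigma-d\pi)$. Then $\bar\pi=2\alpha\sigma$ and $\eta_j=\alpha\eta$. Let $\omega_H$ be as in Lemma 8, and let $y=\langle\omega_H,x\rangle$.

Since $d\pi\ge\frac\sigma2\min\{1,\eta^{-\gamma}g(\eta)/g(\sigma)\}$, inequality (5) shows that
$$S\perp e_j\ \text{ for at least }d/2\text{ leaves}\quad\Longrightarrow\quad\inf_{\omega\in S}\|\omega-\omega_H\|_a\gtrsim\Psi_g(\eta).\tag{10}$$
By (4), the star contributes at most $\min\{1,1/\mu\}+d\min\{1,\eta/\mu\}\le2\mu^{-\gamma}$ to $\mathcal N(\mu)$. Also, if $v$ is $e_0$ or a leaf,
$$\langle v,T_\mu^{-1}v\rangle\le\frac4{\alpha\sigma+\mu}+\frac{4t^2}{\alpha\eta+\mu}.\tag{11}$$

**The background.** Let $e'_1,e'_2,\dots$ be orthonormal and orthogonal to $H_1$. Define $c_0$ by $c_0\sum_kk^{-(1+\gamma)/(2\gamma)}=1/2$. We will arrange that $Te'_k=c_0k^{-1/\gamma}e'_k$. Let $\mathcal N'(\mu)$ be the contribution of these directions to $\mathcal N(\mu)$. Comparing with an integral, and keeping the terms $k\le\mu^{-\gamma}$, give respectively
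$$\mathcal N'(\mu)\le\frac{\mu^{-\gamma}}{1-\gamma}\quad(\mu>0),\qquad\mathcal N'(\mu)\ge\frac{c_0}4\mu^{-\gamma}\quad(\mu\le1).\tag{12}$$

*Proof of Theorem 2.* Take $\alpha=1/4$. Let $\rho_X$ put mass $\pi_0$ at $e_0$ and mass $\pi_j$ at the $j$th leaf. Put mass $c_0k^{-(1+\gamma)/(2\gamma)}$ at $k^{-(1-\gamma)/(4\gamma)}e'_k$ for each $k$, and the remaining mass at $0$. This design has the required covariance, and $\rho\in\mathcal P$.

By (12), inequality (9) applies. For a leaf $x$, (11) gives
$$\rho_X(\{x\})h(x)\le4\pi\big(W(\sigma)+t^2W(\eta)\big)=8g(\eta).$$
So if $m\,g(\eta)\le c\delta$, at least half of the leaves are missed with probability at least $1-2\delta$. The $j$th leaf is the only point of the support not orthogonal to $e_j$, and (10) completes the proof. ∎

*Proof of Theorem 3.* 1) Use the star for $g=g_\mu$, and set $\theta^2=2\alpha(\sigma\vee\mu)^{1-\gamma}$. Then $\theta^2t^2=2\alpha(\eta\vee\mu)^{1-\gamma}$. Let $x=x'+x''$, where $x'$ and $x''$ are independent and defined as follows.

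- The vector $x'$ equals $\theta e_0$ with probability $\pi_0/\theta^2$, equals $\theta(e_0+te_j)$ with probability $\pi_j/\theta^2=g_\mu(\eta)/2$, and is zero otherwise. The nonzero values have total probability $g_\mu(\sigma)\le1$.
- The vector $x''$ is $\sum_k\pm\sqrt{c_0}\,k^{-1/(2\gamma)}e'_k$, with independent fair signs.

The two parts are uncorrelated. So $T$ has the required form, and $\rho\in\mathcal P$.

Let $s\in[\mu,1]$. Whatever the signs, $\langle x'',T_s^{-1}x''\rangle=\mathcal N'(s)$. Moreover, $\alpha\sigma+s\ge(\alpha(\sigma\vee\mu))^{1-\gamma}s^\gamma$, and likewise with $\eta$ in place of $\sigma$. Hence (11) gives $\langle x',T_s^{-1}x'\rangle\le16\alpha^\gamma s^{-\gamma}$.

Choose $\varepsilon$ with $(1+\varepsilon)/(1-\varepsilon)\le L$, and then $\alpha$ with $16\alpha^\gamma\le\varepsilon c_0/4$. By (12),
$$\mathcal N'(s)\le\langle x,T_s^{-1}x\rangle\le(1+\varepsilon)\mathcal N'(s).$$
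By (8), the deterministic numbers $\hat l_i(s)=\mathcal N'(s)/n$ are $L$-approximate scores on $\Omega$. Supply these to the rule on $\Omega$, and the exact scores otherwise.

Let $I_0$ be the set of indices that the rule selects from the deterministic scores. It is independent of the sample, and it is the rule's output on $\Omega$. A given leaf occurs among $\{x_i':i\in I_0\}$ with probability at most $m\,g_\mu(\eta)/2\le\delta/2$. Markov's inequality and (10) give the claim.

2) The scheme has $k_0\lesssim\log n$ levels. Since $0<\gamma<1$, summing geometric series shows that its profile satisfies $g\asymp g_\mu/k_0$ on $(0,1]$. Formula (3) involves only ratios of values of $g$, so $\Psi_g\asymp\Psi_{g_\mu}$. Apply Theorem 1. ∎

### 4.5 Proof for the Number of Centers

*Proof of Corollary 4.* For the first two rows, put $\eta=\lambda^{1+b}$ with $b\ge0$. In both cases $g(\eta)\asymp\lambda^{\gamma+b}$. The range $\sigma\le\lambda$ contributes at most $\lambda^{2\zeta-2a}$ to (3). The range $\sigma\in[\lambda,1]$ contributes a quantity of order $\lambda^{2-2a+e(b)}$, where $e$ is as follows.

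For ALS at level $\lambda$, we have $g(\sigma)\asymp\lambda^\gamma$ on this range. Hence
$$e_{\rm ALS}(b)=(2-2a)b+\big((1-\gamma)b-\gamma\big)_+ .$$

For $g_\lambda$, we maximize $\sigma^{2\zeta-2}\min\{1,\lambda^{(1-\gamma)b}\sigma^{-\gamma}\}$, which is at most $\lambda^{(1-\gamma)br}$. If $r=1$, equality holds at $\sigma=1$. If $r<1$ and $b\le2\zeta-2$, then $b<\gamma$, and equality holds at $\sigma=\lambda^{(1-\gamma)b/\gamma}\ge\lambda$. So for $b\le2\zeta-2$,
$$e_{\rm best}(b)=\big(2-2a+(1-\gamma)r\big)b .$$

In each case $e$ is strictly increasing, and $e(b_*)=2\zeta-2$ has a solution $b_*\in(0,2\zeta-2]$. At $b=b_*$ we have $\underline\mu\le\eta\le\lambda$ for large $n$, so the upper bounds give (a). The lower bounds at $b<b_*$ give (b). The critical exponent is therefore $\gamma+b_*$, as listed.

For uniform sampling, $g(\sigma)=\sigma$ and
$$\Psi_g(\eta)^2=\eta^{2-2a+(1-\gamma)\min\{1,2\zeta-2\}}.$$
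Since $1\le s_{\rm unif}\le2\zeta-1$, the same argument applies.

Now consider ALS at level $\lambda^u$. Theorem 2 with $\eta=1$ gives (b) with $s=\gamma u$, which exceeds $s_0$ if $u>u_*$. If $u=u_*$, Theorem 1 with $\eta=\lambda^{u_*}$ gives (a), because $\Psi_g(\eta)\le\eta^{1-a}=\lambda^{\zeta-a}$.

If $u<u_*$, take $\eta=\lambda^{u+b}$ and $\sigma=1$. Then $g(\eta)\asymp\lambda^{\gamma u+b}$ and $\Psi_g(\eta)^2\gtrsim\lambda^{(2-2a)u+(3-2a-\gamma)b}$. This gives (b) with $s=\gamma u+\chi(u_*-u)>s_0$, where
$$\chi=\frac{2-2a}{3-2a-\gamma}=\gamma+\frac{(1-\gamma)(2-2a-\gamma)}{3-2a-\gamma}>\gamma .$$

It remains to order the exponents. We have $s_{\rm best}\ge\gamma+\chi(u_*-1)>s_0$ and $s_{\rm unif}\ge s_{\rm best}-\gamma+\chi>s_{\rm best}$. Finally, $e_{\rm ALS}<e_{\rm best}$ on $(0,2\zeta-2]$, so $s_{\rm ALS}>s_{\rm best}$. ∎

*Proof of Proposition 5.* Choose $b>0$ with $s<\gamma+b$ and $e_{\rm ALS}(b)<2\zeta-2$. Then choose $p$ with $0<p<\min\{b,\gamma(1+b)\}$ and
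$$(2-2a)b+b-p<2\zeta-2 .\tag{13}$$
Use the design from the proof of Theorem 2, but with the infinite star
$$\pi_0=\tfrac14,\qquad\pi_j\propto j^{-b/p},\qquad\sum_{j\ge1}\pi_j=\tfrac14,\qquad t_j^2=j^{-1/p}.$$
Here $2\eta_j\le j^{-1/\gamma}$ and $t_j\to0$, so (4) and (12) show that $\rho\in\mathcal P$. The leading eigenvalue of the star is at least $1/2\ge c_0$, so $\omega_H$ is a leading eigenvector of $T$.

Write $\lambda=\lambda_n$ and $j_0=\lceil\lambda^{-p}\rceil$. For $j_0\le j<2j_0$, we have $\pi_j\asymp\lambda^b$, $\eta_j\asymp\lambda^{1+b}$ and $t_j^2\le\lambda$, with constants that may depend on $b$ and $p$. By (4), $h\le12\lambda^\gamma$ at these leaves.

Take $\delta=1/n$. The bound (9) is $O(m\lambda^{\gamma+b})=o(1)$, so half of these leaves are missed with probability tending to one. Then (5) gives
$$\inf_{\omega\in S}\|\omega-\omega_H\|_a^2\gtrsim\lambda^{b-p+(2-2a)(1+b)} .$$
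By (13), the exponent is smaller than $2\zeta-2a$. ∎

*Proof of Proposition 6.* Here $H=H_0^1[0,1]$ and $\|f\|^2=\int (f')^2$.

We first check the capacity condition. For any design and any $k$, choose at most $2k$ points whose complementary open intervals have length and mass at most $1/k$. A function vanishing at these points satisfies $\|f\|_0^2\le k^{-2}\|f\|^2$. So the $(2k+1)$st eigenvalue of $T$ is at most $k^{-2}$, and Assumption 3 holds with $\gamma=1/2$ and an absolute constant.

Let $D=\lceil\mu^{-1/2}\rceil$ and $z_i=\frac14+\frac i{4D}$ for $0\le i\le2D$. Give each odd point mass $\pi=c/m\le1/(4D)$, and share the rest equally among the even points. Every grid point then has mass at least $\pi$.

On the grid, $1/16\le K\le1/4$. Hence the leading eigenvalue $\varsigma$ lies in $[1/16,1/4]$. Its positive eigenfunction with $\|\phi\|_0=1$ satisfies
$$\phi=\varsigma^{-1}\sum_i\rho_X(\{z_i\})\phi(z_i)K(z_i,\cdot),$$
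and so takes values in $[1/4,4]$ on the grid. Set $\omega_H=\varsigma^\zeta\phi$ and $y=\omega_H(z)$. Assumptions 1 and 2 hold.

Next we bound the scores, using
$$\langle K(z,\cdot),T_\mu^{-1}K(z,\cdot)\rangle=\sup_f\frac{f(z)^2}{\|f\|_0^2+\mu\|f\|^2}.$$
This is $O(D)$ on the grid, since $f(z)^2\le2f(z')^2+\|f\|^2/(2D)$ for a nearest even point $z'$. At even points it is at least $D/33$, as the hat function of half-width $1/(4D)$ shows. Thus $\mathcal N(\mu)\gtrsim\mu^{-1/2}$ and $h\lesssim1$. By (9), if $c$ is small, at least $D/2$ odd points are missed with probability at least $1/2$.

The function $K(z,\cdot)$ is piecewise linear, with one kink at $z$, where its slope drops by one. Let $f\in S$, let $e=\phi-f$, and let $z_i$ be a missed odd point. Then
$$2e(z_i)-e(z_{i-1})-e(z_{i+1})=\frac{\pi\phi(z_i)}{4D\varsigma}\ge\frac\pi{4D}.$$
So the squares of these three values of $e$ sum to at least $\pi^2/(96D^2)$. Each grid point belongs to at most two such triples. Therefore $\|e\|_0^2\gtrsim\pi^3/D\asymp\mu^{1/2}m^{-3}$. Since $S$ is a linear space and $\varsigma\ge1/16$, the claim follows. ∎

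## 5. Conclusion

We have determined the worst-case cost of Nyström subsampling for every mixture of leverage scores, in the attainable case and up to a logarithmic factor in the number of centers. For $\zeta\le1$, scores at the regularization level suffice. For $\zeta>1$, the number of centers stated by Lin & Cevher (2018) is reached with scores at the finer level $\lambda^{(\zeta-a)/(1-a)}$, and no use of approximate scores at level $\lambda$ or above can replace them. Our lower bounds do not cover methods that inspect the kernel matrix adaptively, such as pivoted Cholesky.

## References

- Alaoui, A. and Mahoney, M. W. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
- Bach, F. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.
- Blanchard, G. and Mücke, N. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 18, 2018.
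- Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7, 2007.
- Cesa-Bianchi, N., Mansour, Y., and Shamir, O. On the complexity of learning with kernels. *COLT*, 2015.
- Chatalic, A., Schreuder, N., Rosasco, L., and Rudi, A. Nyström kernel mean embeddings. *ICML*, 2022.
- Chatalic, A., Schreuder, N., De Vito, E., and Rosasco, L. Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv preprint, 2023.
- Fernandez, M., Woodruff, D. P., and Yasuda, T. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.
- Lin, J. and Cevher, V. Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces. *ICML*, 2018. arXiv:1803.04371.
- Lin, J. and Cevher, V. Convergences of regularized algorithms and stochastic gradient methods with random projections. *JMLR*, 21, 2020.
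- Ma, P., Mahoney, M. W., and Yu, B. A statistical perspective on algorithmic leveraging. *JMLR*, 16, 2015.
- Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 127, 2017.
- Pinelis, I. F. and Sakhanenko, A. I. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 30, 1986.
- Rudi, A., Camoriano, R., and Rosasco, L. Less is more: Nyström computational regularization. *NeurIPS*, 2015.
- Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.
- Wang, C. and Wang, Y. Random projections for spectral algorithms: Optimal rates in Sobolev norms. arXiv:2610.30948, 2026.
- Yang, Y., Pilanci, M., and Wainwright, M. J. Randomized sketches for kernels: Fast and optimal nonparametric regression. *Ann. Statist.*, 45, 2017.
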